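# Optimal Dimension-Free Methods for the Sparse PageRank Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P$ be an $n\times n$ stochastic matrix with at most $d$ non-zeros in each row and column. Anikin et al. compute a probability vector $x$ with $\|P^\top x-x\|\le\varepsilon$ in time $\tilde O(n+d^2/\varepsilon^2)$ for the $\ell_2$ norm and $\tilde O(n+d/\varepsilon^2)$ for the $\ell_\infty$ norm. We give deterministic methods with running times $O(d/\varepsilon^2)$ and $O(d/\varepsilon)$. For the link matrix of a directed graph, a self-repelling random walk lowers the second bound to $O\big(\varepsilon^{-1}\min\{d,\sqrt{d\log(d/(\varepsilon\delta))}\}\big)$, with failure probability $\delta$. For $24\le d\le c/\varepsilon$, all three bounds are optimal up to absolute constants in the worst case over $n$. On graphs of unbounded degree the $\ell_\infty$ complexity is $\varepsilon^{-3/2}$ up to logarithmic factors. We assume no spectral gap, damping or reversibility.

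## 1. Introduction

We study the equation $P^\top x=x$ for a large row-stochastic matrix $P$. The main example is PageRank [9], where $P$ is the *link matrix* of a directed graph: $P_{ij}=1/\mathrm{outdeg}(i)$ for each edge $i\to j$. Following Anikin, Gasnikov, Gornov, Kamzolov, Maximov and Nesterov [1], we measure accuracy by the residual. The task is to find

$$x\in\Delta_n=\Big\{x\ge0:\ \sum_i x_i=1\Big\}\quad\text{with}\quad\|Ax\|_p\le\varepsilon,\qquad A=P^\top-I. \tag{1}$$

Call $P$ *$d$-sparse* if every row and column has at most $d$ non-zeros. For such matrices, [1] solves (1) by a sparse Frank–Wolfe method (`S-FW`) when $p=2$, and by a Grigoriadis–Khachiyan scheme (`GK`) when $p=\infty$.

Later work gave nearly linear time solvers for directed Laplacians [11, 12] and faster coordinate methods for matrix games [10]. Their running times grow with the size of the matrix. Local PageRank algorithms [13, 20, 22] compute personalized vectors or single entries, which is a different task. Methods that repeatedly eliminate residual coordinates [2, 5] work well in practice, and converge exponentially on nearly reversible chains at a rate governed by the Poincaré constant [6].

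A second approach is simulation. The occupation measure of $N$ random steps has expected $\ell_2$ residual $O(N^{-1/2})$. The rotor and stack walks analysed by Holroyd and Propp [16] use each edge the right number of times up to an error of one, which gives $\ell_\infty$ residual $O(d/N)$. Ding and Anantharam [14] obtain occupation error $O(\sqrt{\log N}/N)$ for a self-avoiding walk on a fixed finite chain.

We ask how fast (1) can be solved when the bound must hold for every $n$ and every chain.

### 1.1 Contribution

We use two ways of accessing $P$.

- In the **list model**, which is the setting of [1], the $k$-th non-zero of any row or column can be read in unit time. The lists are in arbitrary order.
- In the **sampling model**, each row is also sorted by decreasing value, and a state can be drawn from any row in unit time. Adjacency lists provide this for a link matrix. A weighted matrix needs preprocessing.

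Let $1/p+1/q=1$. Our results are the following.

1. The greedy method `GR` is deterministic and solves (1) for $p=2$ in time $O(d/\varepsilon^2)$. Only the rows need to be sparse. In the sampling model, a randomized version solves (1) for $p=\infty$ and *any* $P$ in time $\tilde O(\varepsilon^{-3/2})$.
2. The token routing method `TR` is deterministic and solves (1) for $d$-sparse $P$ in time $O(d\varepsilon^{-q})$, for all $2\le p\le\infty$. For $p=\infty$ this is $O(d/\varepsilon)$.
3. The self-repelling walk `SR` is our main result. In the sampling model it solves (1) for $p=\infty$ in time $O((\sqrt{dL}+L)/\varepsilon)$, where $L=O(\log(d/(\varepsilon\delta)))$. Only the columns need to be sparse. Up to logarithms, this is the square root of the term $d/\varepsilon^2$ in the bound for `GK`.
4. We prove matching lower bounds for randomized algorithms. In particular, for $24\le d\le c/\varepsilon$, the $\ell_\infty$ complexity on graphs with in- and out-degrees at most $d$ is

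$$\Theta\Big(\varepsilon^{-1}\min\Big\{d,\ \sqrt{d\log\tfrac1{\varepsilon\delta}}\Big\}\Big). \tag{2}$$

| Method | Matrix; model | Time | Norm |
|---|---|---|---|
| `S-FW` [1] | $d$-sparse; list | $O(n+d^2\log(2+n/d^2)/\varepsilon^2)$ | $\ell_2$ |
| `GK`† [1] | $d$-sparse; list | $O(n+d\log n\log(n/\delta)/\varepsilon^2)$ | $\ell_\infty$ |
| Laplacian solvers† [11, 12] | any; list | $\tilde O(\mathrm{nnz}(P))$ | both |
| Random walk† | sparse rows; list | $O(d/\varepsilon^2)$ | both |
| Random walk† | any; sampling | $O(1/\varepsilon^2)$ | both |
| Stack walk [16] | $d$-sparse; list | $O(d^2/\varepsilon)$ | $\ell_\infty$ |
| Rotor walk [16] | $d$-sparse link matrix | $O(d/\varepsilon)$ | $\ell_\infty$ |
| Theorem 2.2 | sparse rows; list | $O(d/\varepsilon^2)$ | $\ell_2$ |
| Theorem 2.3† | any; sampling | $O(\varepsilon^{-3/2}\log^2\frac1{\varepsilon\delta})$ | $\ell_\infty$ |
| Theorem 3.2 | $d$-sparse; list | $O(d/\varepsilon)$ | $\ell_\infty$ |
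| Theorem 4.2† | sparse columns; sampling | $O((\sqrt{dL}+L)/\varepsilon)$ | $\ell_\infty$ |

*Table 1. Running times for (1); † marks randomized methods. The rows for walks follow from the residual bounds recalled above.*

In the $\ell_2$ norm a random walk already attains $O(d/\varepsilon^2)$, so what we add there is determinism and optimality. Throughout, optimality refers to the worst case over $n$, and our hard instances have $n=\Theta(\varepsilon^{-q})$. Other dimensions can be easier. For much smaller $n$ the solvers of [11, 12] are faster. For $d$-sparse $P$ with $n\ge d/\varepsilon$, the uniform vector has $\ell_\infty$ residual at most $\varepsilon$.

### 1.2 Paper structure and notation

Sections 2, 3 and 4 present `GR`, `TR` and `SR`. Each method builds a vector $u\ge0$ whose mass grows while $Au$ stays small, and then normalizes it. Section 5 states the lower bounds. The longer proofs are in the appendices.

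We assume $0<\varepsilon\le1/2$ and $0<\delta\le1/3$. We write $e_i$ for a coordinate vector, $\mathbf 1$ for the all-ones vector, $[E]$ for the indicator of $E$, and $v(S)=\sum_{j\in S}v_j$. The symbol $\tilde O$ hides logarithmic factors.

Arithmetic operations, rounding, and draws of uniform or exponential variables cost unit time. The output is a list of non-zero coordinates. Arrays indexed by states are initialized lazily [4, Exercise 2.12]; clearing them in advance would add $O(n)$.

## 2. Greedy residual method for row-sparse problems

Let $r=Au$. A Frank–Wolfe step needs a state $i$ with $\langle r,Ae_i\rangle\le0$. The method `S-FW` finds one by maintaining the gradient $A^\top r$, of which about $d^2$ entries change per step. For a stochastic matrix, however,
$$\langle r,Ae_i\rangle=\sum_jP_{ij}r_j-r_i,$$
and this is non-positive whenever $r_i$ is the largest coordinate of $r$. So the gradient is not needed. The same choice also controls the $\ell_\infty$ norm.

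**Lemma 2.1.** *Let $\eta\ge0$, $r^0=0$ and $r^t=r^{t-1}+Ae_{i_t}$, where $r^{t-1}_{i_t}\ge\max_jr^{t-1}_j-\eta$ for $t=1,\dots,T$. Then*
$$\|r^T\|_2^2\le2(1+\eta)T,\qquad\|r^T\|_\infty\le(1+\eta)(2+\ln T).$$

*Proof.* The first bound follows from $\langle r^{t-1},Ae_{i_t}\rangle\le\eta$ and $\|Ae_i\|_2^2\le2$.

The coordinates of $r^t$ sum to zero, so their maximum is non-negative. A coordinate decreases only when it is chosen, and then by at most one. Hence $r^t_j\ge-1-\eta$.

For the upper bound, set $B_T=1$ and $B_k=B_{k+1}+(1+\eta)/k$ for $k<T$. We show by induction on $t\le T$ that $r^t(S)\le kB_k$ whenever $|S|=k\le T$. For $k=T$ this follows from $r^t(S)\le t$. If $i_t\in S$, then $r^t(S)\le r^{t-1}(S)$. In the remaining case,
$$(1+1/k)\,r^{t-1}(S)-\eta\le r^{t-1}(S\cup\{i_t\})\le(k+1)B_{k+1},$$
so $r^t(S)\le kB_{k+1}+\eta+1=kB_k$. Finally, $B_1\le(1+\eta)(2+\ln T)$. ∎

The first estimate is the classical perceptron argument. The second is the standard analysis of the *cup game* [3], with $T$ in place of the number of cups. A version of that game with additive errors is studied in [18].

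> **Algorithm 1 (`GR`).** Start with $u=r=0$ and repeat $T$ times:
> 1. Choose $i$ maximizing $\lfloor r_i\rfloor$.
> 2. Set $u\leftarrow u+e_i$ and $r\leftarrow r+P^\top e_i-e_i$.
>
> Return $x=u/T$.

To implement step 1, keep states in doubly linked buckets indexed by $\lfloor r_j\rfloor\in[-T,T]$. At iteration $t$, store the states $1,\dots,\min(t,n)$ and every state whose coordinate has been modified. Unstored states have $r_j=0$. If there are any, then one of $1,\dots,t$ has never been chosen, and its coordinate is non-negative. So the top bucket always contains a global maximizer. Each coordinate changes by at most one per iteration, and hence so does the index of the top bucket. An iteration therefore costs $O(1)$ per modified coordinate. Lemma 2.1 with $\eta=1$ gives the following.

**Theorem 2.2.** *If every row of $P$ has at most $d$ non-zeros, Algorithm 1 runs in time $O(dT)$ and returns $x\in\Delta_n$ with*
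$$\|Ax\|_2\le2/\sqrt T,\qquad\|Ax\|_\infty\le2(2+\ln T)/T.$$
*In particular, it solves (1) for $p=2$ in time $O(d/\varepsilon^2)$.*

*Dense matrices.* In the sampling model we can also drop row sparsity. Fix an integer $s$, and call an entry *light* if it is at most $1/s$. In step 2, replace $P^\top e_i$ by the following unbiased estimate. Copy the entries of row $i$ that are not light. Then draw $s$ independent states from the row, and add $1/s$ to coordinate $j$ for each draw $j$ whose entry is light. This costs $O(s)$. Keeping large entries and sampling the others is the compression principle of [21].

**Theorem 2.3.** *In the sampling model, for any stochastic matrix $P$, this version of Algorithm 1 with suitable $T$ and $s$ solves (1) for $p=\infty$ with probability at least $1-\delta$, in time $O(\varepsilon^{-3/2}\log^2\frac1{\varepsilon\delta})$. It accesses only rows.*

The proof is in Appendix A.

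## 3. Token routing for $d$-sparse problems

When the columns are sparse too, the logarithm in Theorem 2.2 can be removed. A stack walk [16] needs only $O(d/\varepsilon)$ steps, but it may have to read a new row at each step. We avoid this by letting each state absorb $d$ tokens before it forwards any, in the spirit of rotor-router aggregation [19]. The absorbed tokens pay for reading the row.

Give state $i$ an integer clock $u_i$. Its $t$-th *tick* emits the set
$$E_i(t)=\{j:\lfloor tP_{ij}\rfloor>\lfloor(t-1)P_{ij}\rfloor\}.$$
The first $t$ ticks emit $j$ exactly $\lfloor tP_{ij}\rfloor$ times.

**Lemma 3.1.** *The sets $E_i(1),\dots,E_i(t)$ can be generated online in total time $O(t+d)$ if row $i$ has at most $d$ non-zeros, and in time $O(t)$ if the row is sorted.*

*Proof.* We prepare the ticks in batches $(t_0,t_1]$. For each entry $P_{ij}\ge1/t_1$ and each integer $m\in(t_0P_{ij},t_1P_{ij}]$, put $j$ into $E_i(\lceil m/P_{ij}\rceil)$. There are at most $t_1$ such pairs $(j,m)$. Finding the entries costs $O(d)$ in the first case and $O(t_1)$ in the second. Use $t_1=d,2d,4d,\dots$ in the first case and $t_1=1,2,4,\dots$ in the second. ∎

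State $i$ also has an outbox $W_i$ and a balance $z_i$, the number of tokens received minus the number sent.

> **Algorithm 2 (`TR`).** Start with $u=z=0$ and empty outboxes. Repeat $N$ times:
> 1. If some state has balance $d+1$, call it $i$. Otherwise this move is a *launch*, and $i$ is the current source. Before launches number $1,d+1,2d+1,\dots$, choose as the source any state with non-negative balance.
> 2. While $W_i$ is empty, set $u_i\leftarrow u_i+1$ and $W_i\leftarrow E_i(u_i)$.
> 3. Remove some $j$ from $W_i$. Decrease $z_i$ by one, then increase $z_j$ by one.
>
> Return $x=u/\|u\|_1$.

**Theorem 3.2.** *For $d$-sparse $P$ in the list model, Algorithm 2 runs in time $O(N+d)$ and returns $x\in\Delta_n$ with $\|Ax\|_\infty\le4d/N$. With $N=\lceil8d\varepsilon^{-q}\rceil$, it solves (1) in time $O(d\varepsilon^{-q})$ for every $2\le p\le\infty$.*

*Proof.* By induction, after each move all balances are at most $d$, except that the destination of that move may have balance $d+1$. A move that is not a launch leaves its sender with balance at least $d$. A source starts with non-negative balance and makes at most $d$ launches before the next choice of source. Hence $-d\le z_j\le d+1$ at all times.

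Let $c_{ij}$ count the moves from $i$ to $j$, and put $\xi_{ij}=u_iP_{ij}-c_{ij}$. The outbox holds at most one copy of $j$, so $0\le\xi_{ij}<2$. Also $\xi_{ij}=0$ if $u_iP_{ij}=0$. Therefore
$$(Au)_j=\sum_iu_iP_{ij}-\sum_ku_jP_{jk}=z_j+\sum_i\xi_{ij}-\sum_k\xi_{jk}$$
has absolute value at most $3d+1\le4d$. Since $\|u\|_1=N+\sum_{i,j}\xi_{ij}\ge N$, we get $\|Ax\|_\infty\le4d/N$. Using $\|Ax\|_1\le2$ and $1/p\le1/q$,
$$\|Ax\|_p\le\|Ax\|_1^{1/p}\|Ax\|_\infty^{1/q}\le(8d/N)^{1/q}.$$

It remains to bound the time. A state with $u_i>0$ has been a source or has received more than $d$ tokens. The number $K$ of such states is therefore at most $2N/d+1$, and $\|u\|_1\le N+2dK$. By Lemma 3.1, all ticks together cost $O(\|u\|_1+dK)=O(N+d)$.

Step 1 takes constant time. Only the last destination can have balance $d+1$. To choose sources, start from state 1 and keep a linked list of the states seen so far that have non-negative balance. This list is non-empty because the balances of the states seen sum to zero. ∎

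## 4. Self-repelling walk for PageRank

The error in Theorem 3.2 is a sum of $d$ rounding errors, which may all have the same sign. We now construct a walk whose residual behaves like a Gaussian vector with variance of order $d$, however long the walk runs.

Set
$$L=20+4\ln\frac d{\varepsilon\delta},\quad\sigma^2=4d+8L,\quad R=\sigma\sqrt{2L},\quad N=\frac{6R}\varepsilon,\quad\alpha=\frac\varepsilon2. \tag{3}$$
Let $g(v)=\max\{-1,\min\{1,v/\sigma^2\}\}$ and $\phi(v)=\int_0^vg$. Let $\nu$ be the probability density on $\mathbb R$ proportional to $e^{-\phi}$. It has Gaussian shape on $[-\sigma^2,\sigma^2]$ and exponential tails.

We add a small probability of restarting at state 1:
$$\tilde P=(1-\alpha)P+\alpha\mathbf 1e_1^\top,\qquad\tilde A=\tilde P^\top-I.$$
The stationary distribution $\pi$ of $\tilde P$ has $\pi_1\ge\alpha$. For $x\in\Delta_n$ we have $\|\tilde Ax-Ax\|_\infty\le\alpha$.

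The *ideal walk* $X_t$ runs in continuous time from $X_0=1$. Let $\tau_i(t)$ be the time it has spent at $i$, and let
$$y(t)=\zeta+\tilde A\tau(t),$$
where the offsets $\zeta_j$ are independent with density $\nu$. At the points of a Poisson process of rate 2, the walk proposes a state $j$ drawn from row $X_t$ of $\tilde P$. It moves there with probability $(1+g(y_j(t)))/2$. Thus it favours states that have been visited less than their inflow requires.

The product of $\pi$ and $\nu^{\otimes n}$ is invariant for $(X_t,y(t))$, whether or not $P$ is reversible. We need this in the following form.

**Lemma 4.1.** *For every $t\ge0$, the density of $(X_t,y(t))$ at $(i,y)$ is at most $\alpha^{-1}\pi_i\prod_j\nu(y_j)$.*

Evaluating $y_j$ exactly would cost $O(d)$ per proposal. But $g$ is linear on $[-\sigma^2,\sigma^2]$, so a bounded unbiased estimate of $y_j$ gives the same acceptance probability. To build one, let state $i$ tick whenever $\tau_i$ reaches a positive integer. Maintain
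$$C_j=\sum_i\big\lfloor\lfloor\tau_i\rfloor P_{ij}\big\rfloor$$
by incrementing $C_j$ each time $j$ is emitted. The remainders
$$\xi_{ij}=\tau_iP_{ij}-\big\lfloor\lfloor\tau_i\rfloor P_{ij}\big\rfloor\in[0,2)$$
satisfy $\sum_i\tau_iP_{ij}=C_j+\sum_i\xi_{ij}$.

Draw $k$ uniformly from $\{1,\dots,d\}$. Put $\xi=\xi_{ij}$ if column $j$ has a $k$-th non-zero and it lies in row $i$. Put $\xi=0$ otherwise. Then
$$\hat y_j=\zeta_j-\tau_j+\alpha t\,[j=1]+(1-\alpha)(C_j+d\xi) \tag{4}$$
can be computed in constant time, has conditional mean $y_j$, and satisfies $|\hat y_j-y_j|\le2d$.

> **Algorithm 3 (`SR`).** Start with $i=1$, $t=0$ and $\tau=C=0$. Repeat:
> 1. Draw $h$ from the exponential distribution of rate 2, and replace it by $\min\{h,N-t\}$. Add $h$ to $t$ and to $\tau_i$. Perform the ticks of $i$ that are due, updating $C$.
> 2. If $t=N$, return $x=\tau/N$.
> 3. Draw $j$ from row $i$ of $\tilde P$. If $j$ is proposed for the first time, draw $\zeta_j$ from $\nu$.
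> 4. Compute $\hat y_j$ by (4). With probability $(1+g(\hat y_j))/2$, set $i\leftarrow j$.

**Theorem 4.2.** *Suppose every column of $P$ has at most $d$ non-zeros. In the sampling model, with probability at least $1-\delta$, Algorithm 3 returns $x\in\Delta_n$ with $\|Ax\|_\infty\le\varepsilon$ within time*
$$O\big((\sqrt{dL}+L)/\varepsilon\big).$$

Lemma 4.1 and Theorem 4.2 are proved in Appendix B. Stopping the algorithm at the stated time makes this a worst-case bound. For $d$-sparse matrices, use `SR` if $L\le d$ and `TR` otherwise. This takes time $O(\min\{d,\sqrt{dL}\}/\varepsilon)$, which is the upper bound in (2).

*Discussion.* Explicit stationary laws of Gibbs or Gaussian type are known for self-repelling walks on lattices and for event-chain Monte Carlo [15, 17]. Lemma 4.1 carries this idea to an arbitrary non-reversible chain by driving the walk with the residual. The use of unbiased estimates inside jump rates comes from the Zig-Zag sampler [7].

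The theorem also applies to a damped matrix $(1-a)P+a\mathbf 1\mathbf 1^\top/n$ with any $a\in[0,1]$. Like the restart, the damping only adds an explicitly known term to (4).

## 5. Lower bounds

The following bounds count only accesses to $P$. In both, $c>0$ is an absolute constant.

**Theorem 5.1.** *Let $2\le p\le\infty$ and $6\le d\le c\varepsilon^{-q}$. Any algorithm in the list model that solves (1) with probability at least $2/3$ for every $d$-sparse matrix needs $\Omega(d\varepsilon^{-q})$ accesses in the worst case. This holds even if the sparsity pattern is known.*

**Theorem 5.2.** *Let $24\le d\le c/\varepsilon$. Any algorithm in the sampling model that solves (1) for $p=\infty$ with probability at least $1-\delta$, for every $d$-sparse link matrix, needs*
$$\Omega\Big(\varepsilon^{-1}\min\Big\{d,\ \sqrt{d\log\tfrac1{\varepsilon\delta}}\Big\}\Big)$$
*accesses in the worst case.*

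The proofs are in Appendix C.

*Discussion.* Theorem 5.1 shows that Theorem 3.2 and the $\ell_2$ bound of Theorem 2.2 are optimal. Theorem 5.2 completes the proof of (2). Letting $\delta\to0$ shows that deterministic algorithms need $\Omega(d/\varepsilon)$ accesses even on graphs, so the gain of `SR` requires randomness. Taking $d=\lfloor c/\varepsilon\rfloor$ and $\delta=1/3$ gives $\Omega(\varepsilon^{-3/2}\sqrt{\log(1/\varepsilon)})$ for unrestricted graphs. Hence the exponent $3/2$ in Theorem 2.3 is optimal.

## 6. Conclusion

For $d$-sparse matrices, in the ranges of Section 5, we have determined the dimension-free complexity of (1) up to constants: for all $p\ge2$ in the list model, and for $p=\infty$ in the sampling model. Two logarithmic gaps remain when sparsity is relaxed. On unrestricted graphs with constant $\delta$, our bounds differ by a factor $\log^{3/2}(1/\varepsilon)$. We also do not know whether time $O(d/\varepsilon)$ is attainable in the $\ell_\infty$ norm when only the rows are sparse.

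## Appendix A. Missing proofs in Section 2

*Proof of Theorem 2.3.* Choose $T=O(\varepsilon^{-1}\log(1/\varepsilon))$ with $4(2+\ln T)/T\le\varepsilon$. In this appendix only, put
$$L=40+9\ln(T/\delta),\qquad B=T+L,\qquad s=\lceil3\sqrt{BL}\rceil,\qquad N=Ts.$$
The bucket structure of Section 2 still applies, because the estimate of $P^\top e_i$ has entries in $[0,1]$. The running time is $O(N)=O(T^{3/2}\sqrt L+TL)$, which is within the stated bound.

Number the draws $1,\dots,N$. If draw $k$ uses row $i$, let $p_k(j)=P_{ij}$ when this entry is light, and $p_k(j)=0$ otherwise. Let $Y_k(j)$ indicate that the draw equals $j$ and the entry is light. After each iteration, the stored vector $r$ satisfies
$$s\,(r-Au)_j=\sum_k\big(Y_k(j)-p_k(j)\big),$$
where the sum is over the draws made so far. Moreover $\sum_kp_k(j)\le N/s=T$.

Put $\lambda=\sqrt{L/B}\le1$. Since $e^v\le1+v+v^2$ for $|v|\le1$, the process
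$$\exp\sum_{l=k}^m\Big(\pm\lambda\big(Y_l(j)-p_l(j)\big)-\lambda^2p_l(j)\Big)$$
is a supermartingale in $m$. Condition on the history before draw $k$. By the maximal inequality, with probability at least $1-2e^{-L}$,
$$\Big|\sum_{l=k}^m\big(Y_l(j)-p_l(j)\big)\Big|\le\lambda T+L/\lambda\le2\sqrt{BL}\quad\text{for all }k\le m\le N. \tag{5}$$

To avoid a union bound over all $n$ states, let $J_k$ consist of the states that were drawn before draw $k$ or have $p_l(j)\ge1/N$ for some $l\le k$. This set is determined before draw $k$, and $|J_k|\le2N^2$. So (5) holds for all $k$ and all $j\in J_k$, except with probability $4N^3e^{-L}$. Since $N\le6T^{3/2}L$ and $L\ge40$, this probability is at most
$$\big(864L^3e^{-L/2}\big)\big(T^{9/2}e^{-L/2}\big)\le\delta.$$

Fix $j$, and let $k$ be the first index with $j\in J_k$, or $N+1$ if there is none. Both $\sum_{l<k}Y_l(j)$ and $\sum_{l<k}p_l(j)$ lie in $[0,1]$. Together with (5), this gives $s|(r-Au)_j|\le1+2\sqrt{BL}\le s$ after every iteration. The true residuals therefore satisfy the hypothesis of Lemma 2.1 with $\eta=3$, and $\|Ax\|_\infty\le4(2+\ln T)/T\le\varepsilon$. ∎

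## Appendix B. Missing proofs in Section 4

*Proof of Lemma 4.1.* Put $a_i=\tilde Ae_i$ and $\mu(y)=\prod_j\nu(y_j)$. Call an accepted proposal a jump, even if the state does not change. While the walk is at $i$, the vector $y$ moves with velocity $a_i$. A jump to $j$ occurs at rate $\tilde P_{ij}(1+g(y_j))$, so the total jump rate is
$$\Lambda_i(y)=1+\sum_j\tilde P_{ij}g(y_j)\le2.$$

Let $\rho^{(m)}_t(i,y)$ be the density of $(X_t,y(t))$ on the event that at most $m$ jumps have occurred, with $\rho^{(-1)}=0$. Fix $(i,y)$ and write
$$y^s=y-sa_i,\qquad S(s)=\exp\Big(-\int_0^s\Lambda_i(y^v)\,dv\Big).$$
Translations preserve Lebesgue measure. Decomposing according to the time $t-s$ of the last jump therefore gives
$$\rho^{(m)}_t(i,y)=[i=1]\,\mu(y^t)S(t)+\int_0^tS(s)\big(1+g(y^s_i)\big)\sum_k\tilde P_{ki}\,\rho^{(m-1)}_{t-s}(k,y^s)\,ds. \tag{6}$$

Let $H(s)=\mu(y^s)S(s)$. Since $\partial_j\ln\mu(y)=-g(y_j)$,
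$$\frac{H'(s)}{H(s)}=\sum_j\tilde P_{ij}g(y^s_j)-g(y^s_i)-\Lambda_i(y^s)=-\big(1+g(y^s_i)\big).$$

Assume that $\rho^{(m-1)}$ satisfies the claimed bound at all times. Insert this into (6), and use $[i=1]\le\pi_i/\alpha$ and $\sum_k\pi_k\tilde P_{ki}=\pi_i$. We obtain
$$\rho^{(m)}_t(i,y)\le\frac{\pi_i}\alpha\Big(H(t)-\int_0^tH'(s)\,ds\Big)=\frac{\pi_i}\alpha\,\mu(y).$$
By induction this holds for all $m$. The number of jumps is almost surely finite, so letting $m\to\infty$ proves the lemma. ∎

**Lemma B.1.** *A variable with density $\nu$ exceeds $R$ in absolute value with probability at most $e^{-L}$. It can be generated by independent trials of constant cost, each succeeding with probability at least $3/4$.*

*Proof.* Since $\phi(v)\le v^2/(2\sigma^2)$, the normalizing constant $Z=\int e^{-\phi}$ is at least $\sigma\sqrt{2\pi}$. By (3), $\sigma\le R\le\sigma^2/2$. The tangent to the convex function $\phi$ at $R$ gives $\phi(v)\ge L+R(|v|-R)/\sigma^2$. So the tail probability is at most $2\sigma^2e^{-L}/(RZ)\le e^{-L}$.

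The tangent at $\sigma$ gives $\phi(v)\ge|v|/\sigma-1/2$. Take independent standard exponential variables $E_1,E_2$. Put $v=\pm\sigma E_1$ with a random sign, and accept if $E_2\ge\phi(v)-|v|/\sigma+1/2$. An accepted value has density $\nu$, and the acceptance probability is $e^{-1/2}Z/(2\sigma)>3/4$. ∎

*Proof of Theorem 4.2.* We first analyse the ideal walk on $[0,N]$. Let
$$D=\int_0^N\sum_j|\dot y_j(t)|\,\big[|y_j(t)|>R\big]\,dt$$
be the total distance travelled by all coordinates outside $[-R,R]$. We have $\dot y=\tilde Ae_{X_t}$ and $\|\tilde Ae_i\|_1\le2$. Lemmas 4.1 and B.1 give
$$\mathbb ED\le\frac N\alpha\sum_i\pi_i\|\tilde Ae_i\|_1\,e^{-L}\le\frac{2Ne^{-L}}\alpha.$$

Call a proposal $j$ at time $t$ *bad* if $|y_j(t)|>R$. By the same lemmas, the expected number of bad proposals is
$$2\int_0^N\mathbb E\sum_j\tilde P_{X_tj}\big[|y_j(t)|>R\big]\,dt\le\frac{2Ne^{-L}}\alpha.$$
Neither estimate involves $n$. Since $R\le5L\sqrt d$ and $L\ge20$, the probability that $D>1$ or that some proposal is bad is at most
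$$\frac{4Ne^{-L}}\alpha=\frac{48Re^{-L}}{\varepsilon^2}\le\big(240Le^{-L/2}\big)\frac{\sqrt d\,e^{-L/2}}{\varepsilon^2}\le\frac\delta2.$$

Suppose $D\le1$. Write $y_j$ as its projection onto $[-R,R]$ plus a remainder. Between times $0$ and $N$, the projection changes by at most $2R$ and the remainder by at most $D$. Hence
$$\|\tilde A\tau(N)\|_\infty=\|y(N)-y(0)\|_\infty\le2R+1\le3R.$$
For $x=\tau(N)/N$ this gives $\|Ax\|_\infty\le3R/N+\alpha=\varepsilon$.

Next, couple Algorithm 3 with the ideal walk, using the same offsets, proposal times and proposals for as long as the two agree. Drawing $\zeta_j$ only when it is first needed does not change any distribution. At a proposal that is not bad, $|\hat y_j|\le R+2d\le\sigma^2$ for every outcome of the estimator. Since $g$ is linear on this range, $g(\hat y_j)$ has conditional mean $g(y_j)$. The two acceptance probabilities are then equal, and we can make the decisions identical. So the algorithm follows the ideal walk whenever the latter has no bad proposal. Its output is therefore correct with probability at least $1-\delta/2$.

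Finally, there are at most $\sum_i\tau_i(N)=N$ ticks, which cost $O(N)$ by Lemma 3.1. Each proposal costs $O(1)$, apart from generating at most one offset. The number of proposals is Poisson with mean $2N$. By Lemma B.1 and Chernoff bounds, the total number of proposals and trials is $O(N)$, except with probability $e^{-N}\le\delta/2$. Since $R^2=8dL+16L^2$, we have $N=O((\sqrt{dL}+L)/\varepsilon)$. ∎

## Appendix C. Missing proofs in Section 5

Both bounds use the same construction. We need the following standard fact, a consequence of [8] and Cheeger's inequality. There is an absolute constant $\gamma\in(0,1]$ such that, for every even $M\ge4$, some simple 3-regular graph on $M$ vertices has a transition matrix $Q$ with second largest eigenvalue at most $1-\gamma$.

Put $b=\lfloor d/6\rfloor$. Let $M$ be the largest even integer for which $m=Mb$ satisfies
$$m^{1/q}\varepsilon\le\gamma/320. \tag{7}$$
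Since $1\le q\le2$, a sufficiently small absolute constant $c$ ensures $M\ge16$, $m\ge e^6$ and $m=\Theta(\varepsilon^{-q})$.

Replace each vertex $a$ of the 3-regular graph by a block made of three sets of states:

- $U_a$, of size $b$;
- $U'_a$, either empty or of size $b$;
- $V_a$, non-empty and of size at most $2b$.

States of $U_a\cup U'_a$ move into $V_a$, in a way specified later. Each state of $V_a$ moves to a uniformly chosen one of the $3b$ states in $\bigcup_{a'\sim a}U_{a'}$. The resulting matrix is $d$-sparse, and $n\le4m$. Write $U=\bigcup_aU_a$ and $V=\bigcup_aV_a$.

**Lemma C.1.** *For any such matrix, every solution $x$ of (1) satisfies*
$$\|Ax\|_1\le\frac1{80},\qquad\sum_{i\in U}\Big|x_i-\frac1{2m}\Big|\le\frac1{32}.$$

*Proof.* Let $r=Ax$. By (7),
$$\|r\|_2\le(4m)^{1/2-1/p}\varepsilon\le\frac\gamma{160\sqrt m},$$
so $\|r\|_1\le1/80$.

Put $Y_a=x(V_a)$, and let $\bar Y=x(V)/M$ be the mean of these numbers. The sum of $r$ over block $a$ equals $(QY)_a-Y_a$. Blocks have at most $4b$ states, so $\|QY-Y\|_2\le2\sqrt b\,\|r\|_2\le\gamma/(80\sqrt M)$. The spectral gap then gives
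$$\|QY-\bar Y\mathbf 1\|_1\le\|Y-\bar Y\mathbf 1\|_1\le\frac{\sqrt M}\gamma\|QY-Y\|_2\le\frac1{80}.$$
Also $r(V)=1-2x(V)$, so $|x(V)-1/2|\le1/160$. For $i\in U_a$ we have $x_i=(QY)_a/b-r_i$. Thus the sum in the statement is at most $1/80+1/80+1/160=1/32$. ∎

In both proofs below the matrix is random. By averaging over the algorithm's own randomness, it suffices to bound the success probability of a deterministic algorithm.

*Proof of Theorem 5.1.* Take $U'_a=\emptyset$ and $V_a=\{(a,l,\pm):1\le l\le b\}$. Choose independent uniform bijections $f_a:U_a\to\{1,\dots,b\}$ and independent uniform signs $\beta_{al}$. For $i\in U_a$ and $v\in V_a$, put
$$P_{iv}=\frac1{4b}+\frac12\big[v=(a,f_a(i),\beta_{a,f_a(i)})\big].$$
All these matrices have the same sparsity pattern, and we list their entries in a fixed order. We may strengthen each access to a query $(i,l)$, with $i\in U_a$, that returns both entries $P_{i,(a,l,\pm)}$. We may also assume that no query is repeated. The query is a *hit* if $f_a(i)=l$. Only a hit reveals a sign.

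Suppose the algorithm makes $K\le mb/30$ queries. Put $t=m/2$ and fix the signs. The positions of the first $t$ hits in the query sequence determine all answers up to the last of them. They therefore determine $t$ distinct constraints of the form $f_a(i)=l$. Since $b(b-1)\cdots(b-k+1)\ge(b/e)^k$ for $k\le b$, these constraints hold with probability at most $(e/b)^t$. So the probability of at least $t$ hits is at most
$$\binom Kt\Big(\frac eb\Big)^t\le\Big(\frac{e^2K}{tb}\Big)^t\le2^{-m/2}.$$

From the output $x$, guess $\beta_{al}$ as the sign whose state $(a,l,\pm)$ has the larger coordinate, breaking ties arbitrarily. Let $v=(a,l,\beta_{al})$, $v'=(a,l,-\beta_{al})$ and $i=f_a^{-1}(l)$. Then
$$(Ax)_v-(Ax)_{v'}=x_i/2-(x_v-x_{v'}).$$
A wrong guess makes this at least $x_i/2$. Let $F\subseteq U$ be the set of states $i$ that correspond to wrong guesses. If $x$ is a solution, Lemma C.1 gives $x(F)\le1/40$. Hence $|F|/(2m)\le1/40+1/32$, and so $|F|<m/8$.

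Conditionally on the bijections and all answers, the unrevealed signs are independent and uniform. If there were fewer than $m/2$ hits, Hoeffding's inequality bounds the probability of $|F|<m/8$ by $e^{-m/16}$. The success probability is therefore at most $2^{-m/2}+e^{-m/16}<2/3$. Since $mb=\Omega(d\varepsilon^{-q})$, the theorem follows. ∎

*Proof of Theorem 5.2.* Here $q=1$ and $b\ge4$. Put
$$k=\Big\lfloor\min\Big\{\frac b4,\ \frac13\ln\frac{\sqrt m}{3\delta}\Big\}\Big\rfloor\ge1,\qquad h=\lfloor\sqrt{bk}\rfloor\le b.$$
Let $V_a=\{(a,l,\pm):1\le l\le h\}$, and let $U'_a$ contain a twin $i'$ of each $i\in U_a$. For $i\in U_a$ and $l\le h$, choose an independent uniform sign $\beta_{il}$ and add the edges
$$i\to(a,l,\beta_{il}),\qquad i'\to(a,l,-\beta_{il}).$$
This defines a link matrix, and no degree depends on the signs. Order the out-lists of $i$ and $i'$ by $l$. Order the in-list of $(a,l,\pm)$ by the pairs $\{i,i'\}$. A draw from a row amounts to reading a random position of its list. Thus every access reveals at most one sign.

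Suppose the algorithm makes at most $mh/4$ accesses, and condition on their answers. The output $x$ is then fixed, while the unrevealed signs remain independent and uniform.

Call $i\in U$ *good* if $x_i-x_{i'}\ge1/(5m)$. If $x$ is a solution, Lemma C.1 shows that at most $m/8$ states of $U$ have $x_i<1/(4m)$. Also $x_{i'}=|(Ax)_{i'}|\le\varepsilon\le1/(320m)$, by (7). So the algorithm fails with certainty unless at least $3m/4$ states are good, and we assume that they are.

At least $mh/2$ signs $\beta_{il}$ are then unrevealed and have good $i$. Each of the $Mh$ pairs $(a,l)$ carries $b$ signs. Hence at least $Mh/3$ pairs carry at least $b/4$ signs of this kind. Fix such a pair and let $v=(a,l,+)$. Then
$$(Ax)_v=\sum_{i\in U_a}\Big(\frac{x_i+x_{i'}}{2h}+\beta_{il}\,\frac{x_i-x_{i'}}{2h}\Big)-x_v=S+S',$$
where $S$ collects the terms $\beta_{il}(x_i-x_{i'})/(2h)$ with unrevealed sign and good $i$. The remainder $S'$ is independent of $S$. Every coefficient in $S$ is at least $1/(10mh)$.

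Split the terms of $S$ into $k$ groups, each of size at least $\lfloor b/(4k)\rfloor\ge b/(8k)$. A group sum $G$ is symmetric and satisfies $\mathbb EG^4\le3(\mathbb EG^2)^2$. By the Paley–Zygmund inequality,
$$\Pr\Big(G\ge\tfrac12\sqrt{\mathbb EG^2}\Big)\ge\frac3{32}>e^{-3}.$$
So with probability at least $e^{-3k}$,
$$S\ge\frac k{20mh}\sqrt{\frac b{8k}}\ge\frac1{57m}>\varepsilon.$$
The same bound holds for $-S$. Conditioning on the sign of $S'$, we obtain $\Pr(|(Ax)_v|>\varepsilon)\ge e^{-3k}$.

Different pairs $(a,l)$ involve disjoint sets of signs, so these events are independent. We have $Mh\ge M\sqrt b/2\ge2\sqrt m$ and $e^{-3k}\ge3\delta/\sqrt m$. The failure probability is therefore at least
$$1-\exp(-Mhe^{-3k}/3)\ge1-e^{-2\delta}>\delta.$$

Thus more than $mh/4$ accesses are needed. Since $m=\Theta(1/\varepsilon)$, $h\ge\sqrt{bk}/2$ and $k=\Omega(\min\{d,\log\frac1{\varepsilon\delta}\})$, this is the stated bound. ∎
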